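# Noisy Uncoupled Dynamics Lead to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Hart and Mas-Colell proved that smooth, memoryless, uncoupled learning dynamics cannot be guaranteed to converge to a stable Nash equilibrium. Their dynamics are deterministic. We show that private noise removes the obstruction. Specifically, we consider rules in which every player, in every round, independently draws one of finitely many smooth update maps. For any prior density over finite games and any $\delta>0$, we construct one such rule that succeeds on a set of games of probability at least $1-\delta$. In these games, play converges almost surely and exponentially fast to an exact equilibrium from every initial state, and every equilibrium is stable. The same can be achieved near any finite collection of regular games, including the counterexample of Hart and Mas-Colell. We also identify the limits of this phenomenon: $\delta$ cannot be zero, mixed equilibria cannot be linearly stable in mean, and private Brownian noise cannot stabilize a completely mixed equilibrium.

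## 1 Introduction

A learning rule in a game is *uncoupled* if no player's update uses the payoffs of the other players. Gradient play, replicator dynamics and fictitious play all have this property. Hart and Mas-Colell [1] showed that uncoupledness alone can rule out convergence. In their model the state is the current profile of mixed strategies, the dynamics are smooth and stationary, and the equilibrium must be linearly stable. No such dynamics succeed in all games near Jordan's three-player matching pennies [2].

The ways around this theorem in the literature give the players memory or auxiliary states, change parameters over time, or settle for approximate equilibria. Several also use randomness. This leaves open whether randomness is enough by itself. There are reasons to doubt it. Stabilizing a linear system by zero-mean real parameter noise requires a negative trace [3], whereas the argument of [1] forces the trace to be zero. Moreover, persistent payoff noise drives regularized learning away from mixed equilibria [4].

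In this work, we show that randomness is enough. We keep the state space, smoothness, stationarity and information structure of [1], and let each player roll a private die in each round. Near an equilibrium the resulting noise is multiplicative, since a player's step is a random multiple of its payoff differences. Such noise can contract almost every trajectory even though it cannot contract the linearized mean.

**Contributions.** For smooth, stationary, memoryless, uncoupled rules with private noise:

- we prove global exponential convergence, with every equilibrium stable, on any compact subset of an open set of games of full measure (see Theorem 1);
- we prove the same near any finite collection of regular games, with each player observing only its own strategy and payoff vector (see Theorem 2);
- we show that these results have no analogue for stability in mean, for deterministic rules, or for private Brownian noise (see Theorem 3);
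- we show that every such rule fails on some open set of games, so the exceptional set in Theorem 1 cannot be removed (see Theorem 4).

**Notation.** We write $|v|$ for the Euclidean norm, $\|M\|$ for the operator norm, and $I$ for the identity matrix. The simplex over a finite set $A$ is $\Delta(A)$. A map on a polytope is $C^k$ if it extends to a $C^k$ map on a neighborhood in the affine hull. All proofs are in the Supplementary Material (**SM**).

## 2 Related Work

**Uncoupled Learning in Games.** Stochastic rules with finite recall reach pure equilibria when these exist, and approximate mixed equilibria in general [5]. Regret testing [6] also reaches approximate equilibria. An annealed version converges almost surely to an exact equilibrium in almost all games, using testing periods of growing length [7]. Learning on several time scales [8] and derivative action [9] succeed in particular games, including Jordan's. Closest to our stability results, Toonsi and Shamma [10, 11] show that deterministic dynamics with auxiliary states can locally stabilize a given isolated completely mixed equilibrium. They also exhibit two games that no single such dynamics can both learn. Our rules have neither auxiliary states nor a clock, and they converge globally at a linear rate. A topological obstruction for deterministic dynamics, different from that of [1], is given in [12].

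**Stabilization by Noise.** It is classical that multiplicative noise can give almost sure stability without stability in mean [13, 14]. We combine this effect with the pivot-by-pivot stabilization of Fisher and Fuller [15]. Time-varying gains are known to help decentralized control [16]. Random gains that cancel an error exactly with positive probability appear in the "gambler's ruin" policy of [17]. Our global argument uses the satisficing paths of Yongacoglu, Arslan, Pavel and Yüksel [18], and our genericity argument follows Harsanyi [19]. The proof of Theorem 4 uses an entropy inequality of Furstenberg and Ledrappier [20, 21].

## 3 Noisy Uncoupled Dynamics

Fix $n\ge2$ players with finite action sets $A_i$, where $|A_i|\ge2$. Let $X_i=\Delta(A_i)$ and $X=\prod_iX_i$. A game is a tuple $u=(u_1,\dots,u_n)$ with $u_i\in\mathcal U_i:=\mathbb R^{A_1\times\dots\times A_n}$, extended multilinearly to $X$. The excess payoffs and the regret of player $i$ are
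$$e_{ia}(x)=u_i(a,x_{-i})-u_i(x),\qquad r_i(x)=\max_{a\in A_i}e_{ia}(x).$$
The set $\mathrm{NE}(u)$ of Nash equilibria consists of the profiles at which all regrets vanish.

**Definition 1 (Rule).** A *rule* consists of finite sets $\Omega_i$, a probability distribution on $\prod_i\Omega_i$, and $C^1$ maps $F_i(\cdot,\cdot,\omega_i):X\times\mathcal U_i\to X_i$. We require that $F_i(x^*,u_i,\omega_i)=x_i^*$ whenever $x^*\in\mathrm{NE}(u)$. The rule generates the dynamics
$$x_i^{t+1}=F_i(x^t,u_i,\omega_i^{t+1}),\qquad i=1,\dots,n,\tag{1}$$
where $\omega^1,\omega^2,\dots$ are i.i.d. The noise is *private* if its distribution is a product over the players.

### 3.1 Stability and Nash Convergence

At an equilibrium $x^*$, let $M_t=D_xF(x^*,u,\omega^t)$, acting on the tangent space of the affine hull of $X$. Let $\Phi_t=M_t\cdots M_1$. The Lyapunov exponent of $x^*$ is
$$\Lambda=\lim_{t\to\infty}t^{-1}\,\mathbb E\log\|\Phi_t\|\in[-\infty,\infty).$$
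The condition $\Lambda<0$ is the stochastic form of the linear stability required in [1].

**Definition 2 (Nash convergence).** A rule is *Nash-convergent* on a set $K$ of games if there are $p\in(0,1]$, $\rho<1$ and $C<\infty$ such that, for all $u\in K$ and $t\ge0$:

1. $\mathbb E\|\Phi_t\|^p\le C\rho^t$ at every equilibrium of $u$;
2. $\mathbb E\,\mathrm{dist}(x^t,\mathrm{NE}(u))\le C\rho^t\,\mathrm{dist}(x^0,\mathrm{NE}(u))^p$ for every $x^0\in X$.

The first condition gives $\Lambda<0$ by Jensen's inequality. To interpret the second, note that the update maps are Lipschitz and fix the equilibria. Hence
$$\mathbb E\sum_{s\ge t}|x^{s+1}-x^s|\le C'\rho^t\,\mathrm{dist}(x^0,\mathrm{NE}(u))^p.$$
The iterates therefore converge almost surely and exponentially fast to a single equilibrium. If they start near an isolated equilibrium, then with probability close to one they stay near it and converge to it.

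### 3.2 Regular Equilibria

A *support* is a tuple $S=(S_i)$ of nonempty sets $S_i\subset A_i$. Let $o_i$ be the first action of $S_i$ in a fixed order, and put
$$\mathcal I_S=\{(i,a):a\in S_i\setminus\{o_i\}\},\qquad \mathcal O_S=\{(i,a):a\notin S_i\}.$$
We use $(x_c)_{c\in\mathcal I_S\cup\mathcal O_S}$ as coordinates on $X$, with each $o_i$ receiving the remaining probability. Player $i$ *owns* the coordinates $(i,a)$. Define
$$y_{ia}(x)=u_i(a,x_{-i})-u_i(o_i,x_{-i}),\qquad J_S=\left(\frac{\partial y_c}{\partial x_{c'}}\right)_{c,c'\in\mathcal I_S}.$$
Each row of $J_S$ depends only on $x$ and its owner's payoffs. An entry vanishes when its row and column have the same owner.

An equilibrium with support $S$ is *regular* if $J_S$ is invertible there and $y_c<0$ for all $c\in\mathcal O_S$. The empty matrix counts as invertible. A game is regular if all its equilibria are.

## 4 Convergence in Generic Games

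Our first main result provides one rule for a large class of games. No player needs to know which game in the class is being played.

**Theorem 1 (Nash convergence induced by private noise).** *There is an open set $\mathcal G$ of games, whose complement has Lebesgue measure zero, with the following property. For every compact $K\subset\mathcal G$, some $C^\infty$ rule with private noise is Nash-convergent on $K$, with $p=1/12$. For two players, $\mathcal G$ is the set of all regular games.*

By inner regularity, $K$ can be chosen to have probability at least $1-\delta$ under any prior with a density. In each game of $K$, the expected time to come within $\varepsilon$ of an equilibrium is $O(\log(1/\varepsilon))$. The constants depend on $K$, and we make no claim of efficiency in the size of the game.

The rule has three ingredients. Two players stabilize a pair of coordinate blocks, using gains that they compute from their own payoffs. Each further coordinate moves much more rarely than the preceding ones, so it faces a scalar feedback loop with some unknown coefficient $\gamma\ne0$. A small gain of random sign stabilizes this loop whatever the sign of $\gamma$, because
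$$\tfrac12|1+\eta\gamma|^p+\tfrac12|1-\eta\gamma|^p<1\qquad\text{for }0<|\eta\gamma|\le1,\ 0<p<1.\tag{2}$$
Finally, occasional jumps by players with noticeable regret bring the state close to an equilibrium.

## 5 Implications for the Hart–Mas-Colell Games

Jordan's game is regular, but it lies outside the set $\mathcal G$ that we construct. Our second result covers every regular game.

**Theorem 2 (Nash convergence near regular games).** *For every finite collection of regular games, some $C^\infty$ rule with private noise is Nash-convergent on a neighborhood of the collection. Moreover, $F_i$ depends on $(x,u_i)$ only through $x_i$ and the payoff vector $(u_i(a,x_{-i}))_{a\in A_i}$.*

In particular, the impossibility theorem of [1] does not extend to rules with private noise. The mechanism can be checked by hand in Jordan's game.

**Example 1 (Jordan's game).** Three players have two actions each, and player $i$ wants to mismatch player $i+1$ (mod 3). The unique equilibrium is $(\frac12,\frac12,\frac12)$. Let $v_i=x_i-\frac12$. Player $i$'s payoff difference is a nonzero multiple of $v_{i+1}$, so the update $v_i\mapsto v_i+g_iv_{i+1}$ is uncoupled. Denote its matrix by $M(g_1,g_2,g_3)$. Every such matrix has trace $3$, and so has spectral radius at least one. Nevertheless,
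$$M(2,\tfrac12,-1)\,M(-1,\tfrac12,2)\,M(-1,-1,-1)=0.$$
Indeed, the right factor maps into the span of $(1,1,-2)$ and $(1,-1,0)$. The middle factor sends these vectors to $0$ and $(2,-1,2)$, and the left factor annihilates $(2,-1,2)$. If the players toss independent coins to choose $g_1\in\{-1,2\}$, $g_2\in\{-1,\frac12\}$ and $g_3\in\{-1,2\}$, the linear dynamics reach zero in finite time almost surely.

## 6 Limits of Stabilization by Noise

We now ask which features of these results are necessary. In addition to rules, we consider *uncoupled diffusions*
$$\mathrm dx_i=H_{i0}(x,u_i)\,\mathrm dt+\sum_{k=1}^mH_{ik}(x,u_i)\,\mathrm dB_k.$$
Here the $B_k$ are independent Brownian motions, and the coefficients are $C^1$ in $x$ and vanish at equilibria. The noise is private if each $B_k$ enters only one player's equation. The exponent $\Lambda$ is defined from the linearized Itô equation.

**Theorem 3.**

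*(a) For every rule and every equilibrium that is not pure, $\mathbb E\|\Phi_t\|\ge1$ for all $t$. In particular, Definition 2 cannot hold there with $p=1$, and every deterministic rule has $\Lambda\ge0$.*

*(b) Every uncoupled diffusion with private noise has $\Lambda\ge0$ at every completely mixed equilibrium. In Jordan's game this holds even if the noise is shared.*

Part (a) shows that our positive results come from the noise, since discrete time alone does not help. Part (b) suggests that private noise must act through large steps. A smooth rule cannot sustain such steps near the boundary of the simplex, and this leads to our last result.

**Theorem 4 (No universal rule).** *For every rule with private noise there is a nonempty open set of games, each with a unique equilibrium, such that this equilibrium is regular and has $\Lambda\ge0$.*

Thus, under a prior with positive density, the probability that a rule with private noise fails can be made arbitrarily small, but cannot be made zero.

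## 7 Conclusion

We have shown that private noise suffices for smooth, memoryless, uncoupled learning to reach exact and stable Nash equilibria. Linear stability holds almost surely but cannot hold in mean at mixed equilibria, and every rule must leave out an open set of games.

Two questions remain. For three or more players, we do not know whether every compact set of regular games admits a Nash-convergent rule. We also do not know whether Theorem 4 extends to shared noise.

---

# Supplementary Material (SM)

## A Notation and Background

For a set $K$ of games, let $E_K^S$ be the set of pairs $(u,x^*)$ in which $u\in K$ and $x^*$ is an equilibrium of $u$ with support $S$. We write $y_{\mathcal I}=(y_c)_{c\in\mathcal I_S}$.

**Lemma 1.** *Let $x^*$ be a regular equilibrium of $u$. Every game $u'$ sufficiently near $u$ has exactly one equilibrium near $x^*$. This equilibrium is regular, has the same support, and tends to $x^*$ as $u'\to u$. If $u$ is regular, it has finitely many equilibria, and all equilibria of nearby games arise in this way. If $K$ is a compact set of regular games, each $E_K^S$ is compact.*

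*Proof.* Let $S$ be the support of $x^*$. Near $(u,x^*)$, the actions in $S$ have positive probability and $y_c<0$ on $\mathcal O_S$. The nearby equilibria are therefore exactly the solutions of $y_{\mathcal I}=0$ on the face $S$, and the implicit function theorem applies. The remaining claims follow because $X$ is compact and the graph of $\mathrm{NE}$ is closed. ∎

Let $p\in(0,1]$. A family of finitely valued random matrices is *uniformly $p$-stable* if the i.i.d. products of each member satisfy $\mathbb E\|M_t\cdots M_1\|^p\le C\rho^t$, with common constants $C$ and $\rho<1$.

**Lemma 2.** *A family in a fixed dimension is uniformly $p$-stable if and only if there are constants $C$ and $\kappa\in(0,1)$ such that each member $M$ has a function $V$ with*
$$V(v+v')\le V(v)+V(v'),\qquad |v|^p\le V(v)\le C|v|^p,\qquad \mathbb EV(Mv)\le(1-\kappa)V(v).$$

*Proof.* Given stability, take $V(v)=\sum_{t\ge0}\mathbb E|M_t\cdots M_1v|^p$. The first two properties are immediate, and the third follows from $\mathbb EV(Mv)=V(v)-|v|^p$. For the converse, iterate the third property and use $\|\Phi\|^p\le\sum_j|\Phi b_j|^p$ for an orthonormal basis $(b_j)$. ∎

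We call $V$ a Lyapunov function for $M$. Throughout, $\theta:\mathbb R\to[0,1]$ is a fixed $C^\infty$ function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

**Organizational Details.** Section B reduces Nash convergence to a problem about random matrices. Sections C and D solve that problem in the settings of Theorems 1 and 2. Section E proves Theorems 3 and 4.

## B From Random Gains to Global Convergence

A *gain scheme* assigns to each support $S$ a random matrix $G^S$ on $\mathbb R^{\mathcal I_S}$ that is block diagonal by players. Its $i$th block is a $C^\infty$ function of $(x,u_i)$ for each value of a finitely valued variable $\omega_i$. The variables $\omega_i$ are independent.

**Proposition 1.** *Let $K$ be a compact set of regular games. Suppose that, for some gain scheme and every $S$, the matrices $I+G^SJ_S$ evaluated on $E_K^S$ are uniformly $p$-stable. Then some $C^\infty$ rule with private noise is Nash-convergent on $K$, with the same $p$.*

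We need the following result of [18], whose short proof we include.

**Lemma 3 (Satisficing paths).** *In any game, any profile can be turned into an equilibrium in at most $n$ rounds, where in each round only players with positive regret change their strategies.*

*Proof.* Let $R(x)$ be the set of players with positive regret, and assume that it is nonempty. While the players in $R(x)$ can move to a profile $x'$ with $R(x')\supsetneq R(x)$, let them do so. This stops after at most $n-1$ rounds, at a profile $x$. Write $R=R(x)$, and let $Y$ be the set of profiles that agree with $x$ outside $R$.

For each $i\in R$, some difference $u_i(a,\cdot)-u_i(b,\cdot)$ is nonzero at $x$, so it is a nonzero polynomial on $Y$. On a dense subset of $Y$, all these polynomials are nonzero and all players in $R$ are completely mixed. On this subset every player in $R$ has positive regret. By maximality, every other player has zero regret there, and by continuity on all of $Y$.

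In the last round, move the players in $R$ to an equilibrium of the game obtained by freezing the others. ∎

*Proof of Proposition 1.* **Step 1: a local rule.** Let $m=\max_i|A_i|$. By Lemma 1 we can choose $\epsilon\in(0,\frac1{2m})$ such that, on every $E_K^S$, the actions in $S$ have probability at least $3\epsilon$ and $y_c\le-3\epsilon$ for $c\in\mathcal O_S$. Put
$$\chi_S(x)=\prod_i\ \prod_{a\in S_i}\theta(x_{ia}/\epsilon)\prod_{a\notin S_i}\big(1-\theta(x_{ia}/\epsilon)\big).$$
These functions sum to one over all supports, because each player has an action of probability at least $2\epsilon$.

Let $\psi(t)=(\epsilon/m)\tanh(mt/\epsilon)$. In the coordinates attached to $S$, define
$$L^S(x)_c=\begin{cases}x_c+\psi\big([G^Sy_{\mathcal I}(x)]_c\big),&c\in\mathcal I_S,\\[2pt] x_c\big(1-\theta(-y_c(x)/\epsilon)\big),&c\in\mathcal O_S,\end{cases}\qquad L=\sum_S\chi_SL^S.$$
The map $L$ is smooth, and its $i$th component uses only $(x,u_i,\omega_i)$.

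If $\chi_S(x)>0$, every action in $S$ has probability greater than $\epsilon$ and loses at most $\epsilon$ under $L^S$. Thus $L$ maps $X$ into $X$. If in addition $r_i(x)=0$, then $y_c=0$ on player $i$'s coordinates in $\mathcal I_S$, and $x_cy_c=0$ on those in $\mathcal O_S$. Hence $L_i(x)=x_i$ whenever $r_i(x)=0$.

Near a point of $E_K^S$ we have $L=L^S$, and the coordinates in $\mathcal O_S$ are sent to zero. Since $y_{\mathcal I}(x^*)=0$, the derivative there is
$$D_xL=\begin{pmatrix}I+G^SJ_S&*\\0&0\end{pmatrix},$$
with a uniformly bounded upper right block. These matrices are uniformly $p$-stable. Let $V_{u,x^*}$ be Lyapunov functions for them, with a common contraction factor written as $1-3\kappa$.

The Taylor remainder of $L$ at $x^*$ is uniformly $O(|x-x^*|^2)$. By subadditivity, there is $r_0>0$ such that
$$\mathbb EV_{u,x^*}(L(x)-x^*)\le(1-2\kappa)V_{u,x^*}(x-x^*)\qquad\text{when }|x-x^*|\le r_0.$$
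Set $w_0=r_0^p$ and
$$W_u(x)=\min\Big\{w_0,\ \min_{x^*\in\mathrm{NE}(u)}V_{u,x^*}(x-x^*)\Big\}.$$
As $X$ is bounded, $W_u(x)$ is comparable to $\mathrm{dist}(x,\mathrm{NE}(u))^p$, uniformly on $K\times X$. If $W_u(x)<w_0$, the minimizing equilibrium is within $r_0$ of $x$. Therefore
$$\mathbb EW_u(L(x))\le(1-2\kappa)W_u(x)\qquad\text{when }W_u(x)<w_0.\tag{3}$$

**Step 2: finitely many jumps.** There is $\delta_0>0$ such that, on $K\times X$,
$$\max_ir_i(x)<\delta_0\quad\Longrightarrow\quad W_u(x)\le w_0/2.\tag{4}$$
Otherwise, a sequence of counterexamples with regrets tending to zero would have a limit point $(u,x^*)$ with $x^*\in\mathrm{NE}(u)$. By Lemma 1, the games along that subsequence would have equilibria tending to $x^*$, a contradiction.

For each $(u,x)\in K\times X$, take the path of Lemma 3. View it as a list of instructions stating which players adopt which strategies in each round. By continuity, there are $s>0$ and a neighborhood of $(u,x)$ on which the same instructions have two properties: every mover has regret greater than $2s$, and all final regrets are below $\delta_0$.

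Pass to a finite subcover. This gives a single $s>0$ and finite sets $Z_i\subset X_i$ containing all strategies that the instructions use. For $z\in Z_i$, define
$$T_i^z(x)=x_i+\Big(1-\prod_{a\in A_i}\big(1-\theta(e_{ia}(x)/s)\big)\Big)(z-x_i).$$
This map is smooth and uncoupled, with values in $X_i$. It equals $x_i$ when $r_i(x)\le s$, and it equals $z$ when $r_i(x)\ge2s$.

**Step 3: the rule.** Independently of the others, player $i$ applies $L_i$ with probability $1-q$. With probability $q$, it chooses uniformly among staying put and the maps $T_i^z$ with $z\in Z_i$. Call the resulting random map $F$.

The finitely many possible maps do not depend on $q$. They fix all equilibria and are uniformly Lipschitz for $u\in K$. Hence there is $C_1\ge1$, independent of $q$, such that always
$$W_u(F(x))\le C_1W_u(x),\qquad V_{u,x^*}(D_xF(x^*)v)\le C_1V_{u,x^*}(v).$$
Take $q=\kappa/(nC_1)$. The probability that some player does not apply $L_i$ is at most $nq$. Thus $V_{u,x^*}$ remains a Lyapunov function for $D_xF(x^*)$, which proves the first condition of Definition 2.

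Similarly, (3) gives $\mathbb EW_u(F(x))\le(1-\kappa)W_u(x)$ when $W_u(x)<w_0$. Since $W_u\le w_0$ everywhere, $W_u(x^t)$ is a supermartingale.

If $W_u(x^t)=w_0$, the next $n$ rounds follow the instructions of Step 2 with probability at least a uniform constant $\pi>0$. By (4), the conditional expectation of $W_u(x^{t+n})$ is then at most $(1-\pi/2)w_0$. Combining the two cases,
$$\mathbb EW_u(x^{t+n})\le\big(1-\min\{\kappa,\pi/2\}\big)\,\mathbb EW_u(x^t).$$
The second condition follows, because on the bounded set $X$ the distance to $\mathrm{NE}(u)$ is at most a constant multiple of $W_u$. ∎

## C Generic Games: Proof of Theorem 1

**The Set $\mathcal G$.** Call a set of coordinates *balanced* if no player owns more than half of them. If $J_S$ is invertible, then $\mathcal I_S$ is balanced, because the diagonal player blocks of $J_S$ vanish. For each nonempty balanced $\mathcal I_S$, of size $d$, we fix an order and an integer $\ell$.

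- If there are two owners, list the coordinates of one and then those of the other, and put $\ell=d/2$.
- If there are at least three owners, put $\ell=1$ and choose an order in which every initial segment of length at least two is balanced.

To obtain the second order, build it backwards by repeatedly removing a coordinate of a player who owns the most. Suppose that the current set is balanced, with $k$ elements and at least three owners. The second largest count is then at most $(k-1)/2$, so the next set is balanced. At least three owners remain until the counts pass from $(1,1,1)$ to $(1,1)$.

Call an equilibrium *good* if it is regular and, when $\mathcal I_S\ne\emptyset$, the leading principal minors of $J_S$ of orders $2\ell,\dots,d$ are nonzero. Let $\mathcal G$ be the set of games whose equilibria are all good. For two players, good and regular mean the same thing.

**Lemma 4.** *The set $\mathcal G$ is open, and its complement has measure zero.*

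*Proof.* Openness follows from Lemma 1 and continuity of the minors.

Fix $S$. The games having an equilibrium with support $S$ that is not good form a semialgebraic, hence measurable, set. For $\tau\in\mathbb R^{\mathcal I_S\cup\mathcal O_S}$, let $u+\tau$ be the game obtained by adding $\tau_{ia}$ to $u_i(a,\cdot)$. This adds $\tau$ to $y$ and leaves $J_S$ unchanged. By Fubini's theorem, it suffices to show that for almost every $u$ and almost every $\tau$, all equilibria of $u+\tau$ with support $S$ are good.

Such equilibria solve $y_{\mathcal I}(x)=-\tau_{\mathcal I}$ on the open face $S$. By Sard's theorem, for almost every $\tau_{\mathcal I}$ the matrix $J_S$ is invertible at all solutions, so there are at most countably many. For almost every $\tau_{\mathcal O}$, none of them has $y_c+\tau_c=0$ with $c\in\mathcal O_S$. Thus, for almost every $\tau$, all these equilibria are regular. It remains to treat the minors when $\mathcal I_S$ is nonempty and balanced.

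Each required minor is a polynomial in $(x,u)$, and we claim that it is not identically zero. Any matrix $J$ with zero diagonal player blocks equals $J_S$ for some game: take $u_i(o_i,\cdot)=0$ and $u_i(a,x_{-i})=\sum_{c'\in\mathcal I_S}J_{(i,a),c'}\,x_{c'}$ for $(i,a)\in\mathcal I_S$. Moreover, a balanced set of size $k$ has a permutation that changes the owner of every coordinate: group the coordinates by owner and shift cyclically by $\lfloor k/2\rfloor$. The matrix of this permutation proves the claim.

Hence, for almost every $u$, the required minors vanish only on a null subset of the face. Its image under the smooth map $y_{\mathcal I}$ is null in $\mathbb R^d$, and almost every $-\tau_{\mathcal I}$ avoids this image. ∎

*Proof of Theorem 1.* Let $K\subset\mathcal G$ be compact and let $p=1/12$. We construct a gain scheme for Proposition 1. Set $G^S=0$ if $E_K^S$ or $\mathcal I_S$ is empty. Otherwise, let $J^{(k)}$ be the leading $k\times k$ block of $J_S$. For $k=2\ell,\dots,d$, we construct $G^{(k)}$ such that $I+G^{(k)}J^{(k)}$ is uniformly $p$-stable on $E_K^S$. All constants below are uniform on this compact set.

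**The first block.** We have
$$J^{(2\ell)}=\begin{pmatrix}0&P\\Q&0\end{pmatrix},$$
where $P$ and $Q$ are invertible and lie in the rows of two different players. These players draw independent uniform signs $\xi$ and $\xi'$, and we set $G^{(2\ell)}=\mathrm{diag}(\xi P^{-1},\xi'Q^{-1})$. To make the gains globally smooth, replace $P^{-1}$ by $\theta(|\det P|/\epsilon')P^{-1}$, extended by zero, and do the same for $Q$. For small $\epsilon'$ this changes nothing on $E_K^S$, where
$$I+G^{(2\ell)}J^{(2\ell)}=\begin{pmatrix}I&\xi I\\\xi'I&I\end{pmatrix}.$$
This matrix has norm at most $2$. The matrices for $(\xi,\xi')=(1,1)$ and $(-1,-1)$ multiply to zero in either order. Thus $\mathbb E\|M_2M_1\|^p\le\frac78\,4^{1/12}<1$. Submultiplicativity and independence give uniform $p$-stability.

**Adding a coordinate.** Suppose that $G^{(k-1)}$ has been constructed. Let $V'$ be a Lyapunov function for $M'=I+G^{(k-1)}J^{(k-1)}$, with contraction factor $1-2\kappa'$. Write
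$$J^{(k)}=\begin{pmatrix}J'&b\\c^\top&0\end{pmatrix},\qquad\gamma=-c^\top(J')^{-1}b=\frac{\det J^{(k)}}{\det J^{(k-1)}}.$$
The number $|\gamma|$ is bounded above and away from zero. By (2), there are $\eta,\kappa_1>0$ such that
$$\tfrac12|1+\eta\gamma|^p+\tfrac12|1-\eta\gamma|^p\le1-2\kappa_1.$$
The owner of coordinate $k$ draws a fresh variable $g$, equal to $\pm\eta$ with probability $q_k/2$ each and to $0$ otherwise. Set $G^{(k)}=\mathrm{diag}(G^{(k-1)},g)$.

For $v=(v',v_k)$, put $w=v'+(J')^{-1}b\,v_k$. Then $J^{(k)}v=(J'w,\ c^\top w+\gamma v_k)$. In the coordinates $(w,v_k)$, one step reads
$$v_k^+=(1+g\gamma)v_k+g\,c^\top w,\qquad w^+=M'w+g\,(c^\top w+\gamma v_k)(J')^{-1}b.$$
Subadditivity gives a constant $C\ge1$, independent of $q_k$, such that
$$\begin{aligned}\mathbb E|v_k^+|^p&\le(1-2q_k\kappa_1)|v_k|^p+Cq_kV'(w),\\ \mathbb EV'(w^+)&\le(1-2\kappa')V'(w)+Cq_k\big(V'(w)+|v_k|^p\big).\end{aligned}$$
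Choose $\beta=\kappa_1/C$ and $q_k=\beta\kappa'/(C(1+\beta))$. Then $V(v)=|v_k|^p+\beta V'(w)$ satisfies
$$\mathbb EV(v^+)\le(1-q_k\kappa_1)|v_k|^p+(1-\kappa')\beta V'(w).$$
The function $V$ is subadditive and uniformly comparable to $|v|^p$. After rescaling it is a Lyapunov function, which completes the induction.

Finally, take $G^S=G^{(d)}$. Each player's block uses only that player's payoffs and random variables, so Proposition 1 applies. ∎

## D Regular Games: Proof of Theorem 2

The identity in Example 1 is an instance of the following fact.

**Lemma 5.** *For every invertible real matrix $J$, there are diagonal matrices $D_1,\dots,D_T$ such that $(I+D_TJ)\cdots(I+D_1J)=0$.*

*Proof.* We first show that any one vector can be sent to zero. Among the vectors reachable from it by such products, choose $v$ so that the support $\Sigma$ of $y=Jv$ is as large as possible.

For $c\in\Sigma$, one further step can change $v_c$ alone by an arbitrarily small nonzero amount. This keeps all entries of $y$ in $\Sigma$ nonzero. By maximality, $J_{c'c}=0$ for every $c'\notin\Sigma$. Hence $J$ is block triangular, and its block $J_{\Sigma^c\Sigma^c}$ is invertible. Since $0=y_{\Sigma^c}=J_{\Sigma^c\Sigma^c}v_{\Sigma^c}$, we get $v_{\Sigma^c}=0$. The step with $D_{cc}=-v_c/y_c$ for $c\in\Sigma$ now sends $v$ to zero.

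Given a nonzero product, apply this to a nonzero vector in its range. The longer product has smaller rank, and we repeat until the rank is zero. ∎

*Proof of Theorem 2.* The given games have finitely many equilibria in total. Apply Lemma 5 to $J_S$ at each one, and pad the sequences with zero matrices to a common length $T$.

For each nonempty $S_i\subset A_i$, collect the zero matrix and the $i$th blocks of all diagonal matrices obtained at equilibria where player $i$ has support $S_i$. Player $i$ draws its block of $G^S$ uniformly from this finite set.

At each of these equilibria, a product of $T$ independent copies of $I+G^SJ_S$ vanishes with probability at least some $\pi>0$. Its norm is always at most some $R\ge1$. Choose $p\in(0,1]$ such that $(1-\pi)R^p<1$.

The $p$th moment of the norm of this product is continuous in $J_S$. By Lemma 1, it stays below a constant less than one at all equilibria of all games in a small compact neighborhood $K$ of the collection. These games are regular. This gives uniform $p$-stability, and Proposition 1 applies.

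The gains of player $i$ are constant in $(x,u_i)$ and depend on $S$ only through $S_i$. In $L_i=\sum_S\chi_SL_i^S$, the factors of $\chi_S$ belonging to other players therefore sum to one. Both $L_i$ and $T_i^z$ are thus functions of $x_i$ and player $i$'s payoff vector. ∎

## E Limits of Stabilization: Proofs of Theorems 3 and 4

We start from the observation behind the theorem of [1].

**Lemma 6.** *For any rule and any equilibrium $x^*$ with support $S$, each derivative $M=D_xF(x^*,u,\omega)$ preserves the tangent space of the face $S$. The diagonal player blocks of its restriction $M_S$ are identity matrices.*

*Proof.* The coordinates of $F$ in $\mathcal O_S$ are nonnegative on the face and vanish at its relative interior point $x^*$. Their derivatives along the face are therefore zero.

Now move $x_i^*$ slightly within its face, obtaining a profile $x$. For each $j\ne i$, add constants to the functions $u_j(a,\cdot)$ so that player $j$'s payoff vector at $x$ equals its former value at $x^*$. Then $x$ is an equilibrium of a game in which $u_i$ is unchanged. Hence $F_i(x,u_i,\omega_i)=x_i$. Differentiating in $x_i$ proves the second claim. ∎

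*Proof of Theorem 3.* (a) By Lemma 6, the trace of $\mathbb EM_S$ equals its dimension, which is positive. Its spectral radius is therefore at least one. Thus $\mathbb E\|\Phi_t\|\ge\|(\mathbb EM)^t\|\ge1$.

(b) Write the linearization as $\mathrm d\Phi=N_0\Phi\,\mathrm dt+\sum_{k\ge1}N_k\Phi\,\mathrm dB_k$. The perturbation argument of Lemma 6 shows that the diagonal player blocks of $N_0,\dots,N_m$ vanish. By Itô's formula,
$$\log\det\Phi_t=\Big(\operatorname{tr}N_0-\tfrac12\sum_{k\ge1}\operatorname{tr}(N_k^2)\Big)t+\sum_{k\ge1}(\operatorname{tr}N_k)B_k(t)=-\frac t2\sum_{k\ge1}\operatorname{tr}(N_k^2).$$
With private noise, each $N_k$ with $k\ge1$ has at most one nonzero block row, so $N_k^2=0$.

In Jordan's game, every interior profile with $x_{i+1}=\frac12$ is an equilibrium of some game with the same $u_i$. Player $i$'s coefficients vanish at all these profiles. Thus $N_k$ is supported on the entries $(i,i+1)$, and again $\operatorname{tr}(N_k^2)=0$.

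In both cases $\det\Phi_t=1$, and so $\|\Phi_t\|\ge1$. ∎

For Theorem 4 we need two lemmas. The first is the entropy inequality of [20, 21], which we prove in the form that we use. For a measure $\nu$ on the projective line, $M\nu$ denotes its image under $M$. The measure is *stationary* if $\mathbb E[M\nu]=\nu$. We represent points of the projective line by unit vectors $v$.

**Lemma 7.** *Let $M$ be a finitely valued random $2\times2$ matrix with positive determinant and Lyapunov exponents $\Lambda\ge\Lambda'$. There is a stationary probability measure $\nu$ with $\mathbb E\,\mathrm{KL}(M\nu\,\|\,\nu)\le\Lambda-\Lambda'$.*

*Proof.* Rescaling $M$ changes neither side, so assume that $\det M=1$. The right side is then $2\Lambda$.

Let $M_\epsilon$ equal $M$ with probability $1-\epsilon$ and a uniform rotation otherwise, and let $\Lambda_\epsilon$ be its top exponent. With $\lambda$ denoting the uniform measure,
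$$\nu_\epsilon=\sum_{t\ge0}\epsilon(1-\epsilon)^t\,\mathbb E[M_t\cdots M_1\lambda]$$
is stationary for $M_\epsilon$. Its density $\varphi$ is at least $\epsilon$. The density of $M_t\cdots M_1\lambda$ is at most $e^{Ct}$, so $\int\log\varphi\,\mathrm d\nu_\epsilon<\infty$ by convexity.

The projective action of $M_\epsilon$ has derivative $|M_\epsilon v|^{-2}$. Hence
$$\mathrm{KL}(M_\epsilon\nu_\epsilon\|\nu_\epsilon)=\int\big(\log\varphi+2\log|M_\epsilon v|\big)\,\mathrm d\nu_\epsilon-\int\log\varphi\,\mathrm d(M_\epsilon\nu_\epsilon).$$
By stationarity, the expectation of this quantity is $2\,\mathbb E\int\log|M_\epsilon v|\,\mathrm d\nu_\epsilon\le2\Lambda_\epsilon$. In particular, $(1-\epsilon)\,\mathbb E\,\mathrm{KL}(M\nu_\epsilon\|\nu_\epsilon)\le2\Lambda_\epsilon$.

By subadditivity, $\Lambda_\epsilon$ is an infimum of continuous functions of $\epsilon$, so $\limsup_{\epsilon\to0}\Lambda_\epsilon\le\Lambda$. Any weak limit point of $\nu_\epsilon$ is stationary for $M$. Joint lower semicontinuity of relative entropy completes the proof. ∎

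The second lemma says that small independent steps cannot stabilize two players.

**Lemma 8.** *For every $\pi_0>0$ there is $c_0>0$ with the following property. Let $f$ and $g$ be independent finitely valued real random variables, each of whose values has probability at least $\pi_0$. If $\max|f|\cdot\max|g|\le c_0$, then*
$$M_{f,g}=\begin{pmatrix}1&f\\g&1\end{pmatrix}$$
*has top Lyapunov exponent $\Lambda\ge0$.*

*Proof.* Write $\bar f=\max|f|$, $\bar g=\max|g|$, $\alpha=\mathbb Ef$ and $\beta=\mathbb Eg$. Let $\Delta_f=\max f-\min f$, and define $\Delta_g$ likewise. Suppose that there is a sequence of examples with $\bar f\bar g\to0$ and $\Lambda<0$. All limits below are along this sequence.

We have $\bar f,\bar g>0$, since otherwise the matrices are triangular with unit diagonal. Conjugating by a diagonal matrix rescales $f$ and $g$ by reciprocal factors. We may therefore assume that
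$$|\alpha|+\bar f^2=|\beta|+\bar g^2=:\varrho.$$
Since $\min(\bar f,\bar g)\to0$, we have $\varrho\to0$. Also $\bar f,\bar g\le\sqrt\varrho$.

The sum of the exponents satisfies
$$0>\Lambda+\Lambda'=\mathbb E\log(1-fg)\ge-\alpha\beta-\bar f^2\bar g^2\ge-2\varrho^2.\tag{5}$$
As $\Lambda<0$, it follows that $\Lambda-\Lambda'\le2\varrho^2$. Let $\nu$ be the measure from Lemma 7. Each value of $M=M_{f,g}$ has probability at least $\pi_0^2$. By Pinsker's inequality, each value moves $\nu$ by at most $\varrho/\pi_0$ in total variation. Therefore any product of $o(1/\varrho)$ such matrices and their inverses moves $\nu$ by $o(1)$.

*Claim.* Suppose that $\Delta_f>0$. If $Y$ is an interval in the coordinate $z=v_1/v_2$, contained in a fixed bounded set and of length $|Y|=o(\Delta_f/\varrho)$, then $\nu(Y)\to0$. By symmetry, the same holds for $\Delta_g$ in the coordinate $1/z$.

To see this, let $f_-$ and $f_+$ be the extreme values of $f$, and fix a value of $g$. The matrix $T=M_{f_-,g}^{-1}M_{f_+,g}$ acts by the increasing affine map
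$$z\mapsto z+\Delta_f\,\frac{1+gz}{1-f_+g}.$$
On any fixed bounded set, its displacement eventually lies in $[\Delta_f/2,\,2\Delta_f]$. Let $k=\lfloor2|Y|/\Delta_f\rfloor+1=o(1/\varrho)$. Then $T^kY$ lies strictly to the right of $Y$, and by monotonicity the sets $T^{jk}Y$ with $j\ge0$ are disjoint. For each fixed $j$, the set $T^{jk}Y$ has measure $\nu(Y)+o(1)$. This proves the claim.

Pass to a subsequence along which $\Delta_f/\varrho$ and $\Delta_g/\varrho$ converge in $[0,\infty]$. Let $h(v)=v_1v_2/|v|^2$. Stationarity gives
$$\int\big(\mathbb Eh(Mv)-h(v)\big)\,\mathrm d\nu=0.\tag{6}$$

*Case 1: both limits are infinite.* By the claim, the sets $\{|z|\le1\}$ and $\{|1/z|\le1\}$ both have measure tending to zero. This is impossible, since they cover the projective line.

*Case 2: exactly one limit is infinite.* By symmetry, assume that $\Delta_f/\varrho\to\infty$ and $\Delta_g=O(\varrho)$. By the claim, $v_2\to0$ in $\nu$-probability. Also $\bar g\le|\beta|+\Delta_g=O(\varrho)$, so $|\beta|/\varrho\to1$. For unit vectors $v$, Taylor's theorem gives
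$$\mathbb Eh(Mv)-h(v)=\alpha v_2\,\partial_1h(v)+\beta v_1\,\partial_2h(v)+O(\bar f^2v_2^2+\bar g^2).$$
Since $v_1\partial_2h(v)=1$ when $v_2=0$, the integral in (6) equals $\beta+o(\varrho)$. This is a contradiction.

*Case 3: both limits are finite.* Now $\bar f,\bar g=O(\varrho)$, so $|\alpha|/\varrho\to1$ and $|\beta|/\varrho\to1$. By (5), $\alpha\beta>-\bar f^2\bar g^2=-O(\varrho^4)$, which forces $\alpha\beta>0$. After a further diagonal conjugation, with entries tending to $\pm1$, we may assume that $\alpha=\beta>0$. The claim and (6) remain valid.

Let $\Delta=\max(\Delta_f,\Delta_g)$. Then $\Delta>0$, since otherwise $M$ is constant with eigenvalue $1+\alpha$. For $\bar M=\mathbb EM$ and unit vectors $v$, direct computation and Taylor's theorem give
$$h(\bar Mv)-h(v)=\frac{\alpha\,(v_1^2-v_2^2)^2}{|\bar Mv|^2},\qquad\mathbb Eh(Mv)-h(\bar Mv)=O(\Delta^2).$$
By (6), $\int(v_1^2-v_2^2)^2\,\mathrm d\nu=O(\Delta^2/\varrho)$. So at least half of the mass of $\nu$ lies within $O(\Delta/\sqrt\varrho)$ of the points $z=\pm1$, in either coordinate. Since $\Delta/\sqrt\varrho$ tends to zero and is $o(\Delta/\varrho)$, this contradicts the claim. ∎

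*Proof of Theorem 4.* Let $\pi_0$ be the smallest positive probability of a value of any $\omega_i$, and let $c_0$ be given by Lemma 8.

For $\tau\in[0,1)$, define a game $u^\tau$, continuous in $\tau$, as follows. Players $3,\dots,n$ have strictly dominant actions. Players $1$ and $2$ have two distinguished actions each, and their other actions are strictly dominated. On the remaining face, let $x_1$ and $x_2$ be the probabilities of their second distinguished actions, and let the payoff differences be
$$y_1=x_2-\tfrac12,\qquad y_2=\tau-x_1.$$
The profile $(\tau,\frac12)$ is an equilibrium. For $\tau>0$ it is unique and regular.

In the same coordinates, let $f=\partial F_1/\partial x_2$ and $g=\partial F_2/\partial x_1$. In the game $u^0$, the function $x_2\mapsto F_1((0,x_2),u_1^0,\omega_1)$ is nonnegative and vanishes at $x_2=\frac12$. Hence $f=0$ there, for every $\omega_1$. By continuity, $\max_{\omega_1}|f|\cdot\max_{\omega_2}|g|\le c_0$ on a neighborhood of $(u^0,(0,\frac12))$.

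Fix a small $\tau>0$. By Lemma 1, every game sufficiently near $u^\tau$ has a unique equilibrium, which is regular and has the same support as $(\tau,\frac12)$. The game and its equilibrium lie in the neighborhood just found.

By Lemma 6, the linearization at this equilibrium restricts to $M_{f,g}$ on the tangent space of the face. The variables $f$ and $g$ are independent because the noise is private. Lemma 8 shows that the restriction has a nonnegative top exponent, and therefore $\Lambda\ge0$. ∎
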